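\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{\Large\bf A Short Complexity Analysis of a Kernel-Based Interior Point Algorithm for the Semidefinite Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
\emph{We give a short, self-contained proof of the $O(\sqrt n(\log n)^2\log\frac n\epsilon)$ iteration bound of Abdessemed, Benacer and Boudiaf for the monotone semidefinite linear complementarity problem. The algorithm, the default step size and the explicit form of the bound are unchanged. The proof compares the new iterate with the arithmetic mean of the two scaled iterates. This mean commutes with the current iterate, so the decrease of the barrier reduces to two inequalities in one variable. Neither majorization nor derivatives of matrix functions are needed.}

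\section{Introduction}

Write $S^n$ for the space of real symmetric matrices of order $n$, with inner product $X\bullet Y=\Tr(XY)$. Given $Q\in S^n$ and a linear map $L:S^n\to S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in S^n$ with
\begin{equation}\label{eq:sdlcp}
X\succeq0,\qquad Y\succeq0,\qquad Y=L(X)+Q,\qquad X\bullet Y=0 .
\end{equation}
We assume that $L$ is monotone, that is, $Z\bullet L(Z)\ge0$ for all $Z\in S^n$.

Interior point methods, whose modern study began with Karmarkar \cite{karmarkar}, were extended to the monotone SDLCP by Kojima, Shindoh and Hara \cite{kojima}. A version with the scaling of Nesterov and Todd \cite{nt} is studied in \cite{achache}. Peng, Roos and Terlaky \cite{peng} improved the bounds for large-update methods by replacing the logarithmic barrier with barriers built from other kernel functions. Bai, El Ghami and Roos \cite{bai} gave a simpler scheme of analysis for linear optimization, covering all so-called eligible kernels. It was carried over to semidefinite optimization in \cite{thesis,ebr} and to monotone complementarity problems over symmetric cones in \cite{lesaja}.

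A kernel function is a strictly convex function on $(0,\infty)$ that attains its minimum value $0$ at $1$ and tends to infinity at both ends. Abdessemed, Benacer and Boudiaf \cite{abb} introduced the kernel
\begin{equation}\label{eq:psi}
\psi(t)=t^2+\frac1{2t^2}-\frac52+e^{1/t-1}.
\end{equation}
Their main result \cite[Theorem 5]{abb} bounds the number of iterations of Algorithm 1 below by
\begin{equation}\label{eq:abb}
66\Big(1+\log\big(2\sqrt{2\Psi_0}+1\big)\Big)^2\sqrt{\Psi_0}\;\frac1\theta\log\frac{n\mu^0}{\epsilon},
\qquad
\Psi_0=\frac2{1-\theta}\big(\sqrt{2\tau}+\theta\sqrt n\big)^2 .
\end{equation}
Their proof follows the scheme of \cite{bai,thesis,ebr,lesaja}, which is the simplest earlier route we know. It rests on four ingredients:
\begin{enumerate}\itemsep0pt
\item[(i)] a matrix form of exponential convexity, obtained from majorization of singular values;
\item[(ii)] a bound on the second derivative of a trace function along a matrix line;
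\item[(iii)] a chain of lemmas that turns this differential inequality into a step size and a decrease;
\item[(iv)] an $n$-variable extremal problem that controls the update of $\mu$.
\end{enumerate}

Our aim is to prove \eqref{eq:abb} without these ingredients. Let $A$ and $B$ be the two scaled iterates after a step. Their mean $M=\frac12(A+B)$ is an explicit function of the current scaled iterate, so its eigenvalues are known exactly. Each eigenvalue of $AB$ is at most the corresponding eigenvalue of $M^2$, and the gaps add up to exactly $\frac14\|A-B\|^2$. This observation replaces (i)--(iii). A scalar estimate and the triangle inequality replace (iv).

The eigenvalue comparison is the arithmetic--geometric mean inequality of Bhatia and Kittaneh \cite{bk}; we include its short proof. Splitting a step into the sum and the difference of the scaled directions is familiar from the analysis of full Newton steps \cite{rtv,deklerk}. The default step size, the way it keeps the iterates positive, and Lemma \ref{lem:scalar}(a) are standard \cite{bai}, and Lemma \ref{lem:step} is an estimate from \cite{abb}, proved again here. What is new, to our knowledge, is the use of the Bhatia--Kittaneh inequality together with the trace identity to prove the decrease of the barrier.

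Section 2 recalls the algorithm. Section 3 treats the kernel and the update of $\mu$. Section 4 estimates one step and counts the iterations, and Section 5 concludes.

Throughout, $\|\cdot\|$ is the Frobenius norm and $\lambda_1(Z)\ge\dots\ge\lambda_n(Z)$ are the eigenvalues of $Z\in S^n$. For $V\succ0$, the matrix $\psi'(V)$ has the eigenvectors of $V$ and the eigenvalues $\psi'(\lambda_i(V))$. The barrier function and the proximity measure are
\[
\Psi(V)=\sum_{i=1}^n\psi(\lambda_i(V)),\qquad \delta(V)=\tfrac12\|\psi'(V)\| .
\]

\section{Presentation of the Problem}

Call $(X,Y)$ strictly feasible if $X,Y\succ0$ and $Y=L(X)+Q$. For such a pair and $\mu>0$, the Nesterov--Todd scaling is
\[
D=\Big(X^{1/2}\big(X^{1/2}YX^{1/2}\big)^{-1/2}X^{1/2}\Big)^{1/2},\qquad
V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DYD .
\]
Since $V^2=\mu^{-1}D^{-1}XYD$, the eigenvalues of $V$ are the square roots of those of $XY/\mu$. We also write $\Psi(X,Y,\mu)$ for $\Psi(V)$.

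Put $\tilde L(Z)=D\,L(DZD)\,D$. The search direction is defined by
\begin{equation}\label{eq:dir}
D_X+D_Y=-\psi'(V),\quad D_Y=\tilde L(D_X),\quad
\Delta X=\sqrt\mu\,DD_XD,\quad \Delta Y=\sqrt\mu\,D^{-1}D_YD^{-1}.
\end{equation}
The map $\tilde L$ is monotone, because $Z\bullet\tilde L(Z)=(DZD)\bullet L(DZD)$. Hence $Z\mapsto Z+\tilde L(Z)$ is injective and \eqref{eq:dir} has a unique solution. This solution satisfies $\Delta Y=L(\Delta X)$, so every step preserves the equation $Y=L(X)+Q$. Moreover $D_X\bullet D_Y\ge0$ and $\|D_X+D_Y\|=2\delta$, where $\delta=\delta(V)$. Expanding the squares gives
\begin{equation}\label{eq:norms}
\|D_X\|\le2\delta,\qquad\|D_Y\|\le2\delta,\qquad\|D_X-D_Y\|\le2\delta .
\end{equation}

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1} (\cite{abb})\\[2pt]
{\bf Input:} $\tau\ge1$, $0<\theta<1$, $\epsilon>0$, and a strictly feasible pair $(X^0,Y^0)$ with $\Psi(X^0,Y^0,\mu^0)\le\tau$, where $\mu^0=\Tr(X^0Y^0)/n$.\\[2pt]
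$(X,Y,\mu):=(X^0,Y^0,\mu^0)$\\
{\bf while} $n\mu\ge\epsilon$ {\bf do}\hfill(outer iteration)\\
\hspace*{2em}$\mu:=(1-\theta)\mu$\\
\hspace*{2em}{\bf while} $\Psi(X,Y,\mu)>\tau$ {\bf do}\hfill(inner iteration)\\
\hspace*{4em}compute $(\Delta X,\Delta Y)$ from \eqref{eq:dir} and choose $\alpha$ as in \eqref{eq:rule}\\
\hspace*{4em}$(X,Y):=(X,Y)+\alpha(\Delta X,\Delta Y)$
}}

\section{Properties of the Kernel Function}

We have $\psi(1)=\psi'(1)=0$ and
\[
\psi'(t)=2t-\frac1{t^3}-\frac{e^{1/t-1}}{t^2},\qquad
\psi''(t)=2+\frac3{t^4}+\Big(\frac2{t^3}+\frac1{t^4}\Big)e^{1/t-1}.
\]
In particular, $\psi''$ is decreasing and larger than $2$.

\begin{lem}\label{lem:scalar}
The kernel \eqref{eq:psi} satisfies
\begin{enumerate}\itemsep0pt
\item[(a)] $(t-1)^2\le\psi(t)\le\frac14\psi'(t)^2$ for $t>0$;
\item[(b)] $\psi(t)\le(t-1/t)^2$ for $t\ge1$;
\item[(c)] $-\psi'(t)\le\frac12t\,\psi''(t)$ for $t>0$.
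\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $\psi''>2$, Taylor's formula at $1$ gives the lower bound. Taylor's formula at $t$ gives
$0=\psi(1)\ge\psi(t)+\psi'(t)(1-t)+(1-t)^2\ge\psi(t)-\frac14\psi'(t)^2$.

(b) For $x=1/t-1\le0$ we have $e^x\le1+x+\frac12x^2=\frac12(1+t^{-2})$. Insert this in \eqref{eq:psi}.

(c) We have $t\psi''(t)+2\psi'(t)=6t+t^{-3}(1+e^{1/t-1})>0$.
\end{proof}

The update of $\mu$ multiplies $V$ by $\beta=(1-\theta)^{-1/2}$. Its effect on the barrier is as follows.

\begin{thm}\label{thm:update}
If $\Psi(V)\le\tau$, then $\Psi(\beta V)\le\beta^2\big(2\sqrt\tau+\theta\sqrt n\big)^2\le\Psi_0$.
\end{thm}

\begin{proof}
We claim that
\begin{equation}\label{eq:pointwise}
\sqrt{\psi(\beta t)}\le\beta\big(2\sqrt{\psi(t)}+\theta\big)\qquad(t>0).
\end{equation}
For $t\ge1$, Lemma \ref{lem:scalar}(b) and the identity $\beta-1/\beta=\beta\theta$ give
\[
\sqrt{\psi(\beta t)}\le\beta t-\frac1{\beta t}=\beta\Big(t-\frac1t\Big)+\frac{\beta\theta}t\le2\beta(t-1)+\beta\theta,
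\]
and $t-1\le\sqrt{\psi(t)}$ by Lemma \ref{lem:scalar}(a). In particular $\sqrt{\psi(\beta)}\le\beta\theta$. For $t<1$ we have $t\le\beta t\le\beta$, so convexity gives $\psi(\beta t)\le\max\{\psi(t),\psi(\beta)\}$, and \eqref{eq:pointwise} follows again.

Apply \eqref{eq:pointwise} to each eigenvalue of $V$. The triangle inequality in $\mathbb R^n$ yields
\[
\sqrt{\Psi(\beta V)}\le\beta\big(2\sqrt\tau+\theta\sqrt n\big)\le\beta\big(2\sqrt\tau+\theta\sqrt{2n}\big)=\sqrt{\Psi_0}.\qedhere
\]
\end{proof}

\begin{rem}
The derivation of the bound $\Psi_0$ in \cite[Theorem 4]{abb} uses $\psi(t)\le2(t-1)^2$ for $t\geq1$. That inequality fails near $1$, because $\psi''(1)=8$. Theorem \ref{thm:update} shows that the bound itself is correct.
\end{rem}

\section{Complexity Analysis}

\subsection{The step size and the decrease of the barrier}

The only matrix inequality we need is the first assertion below, which is due to Bhatia and Kittaneh \cite{bk}.

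\begin{lem}\label{lem:amgm}
Let $A,B\succ0$ and $M=\frac12(A+B)$. Put $m_i=\lambda_i(M)$ and $w_i=\lambda_i(A^{1/2}BA^{1/2})^{1/2}$. Then
\[
w_i\le m_i\quad(1\le i\le n),\qquad\sum_{i=1}^n(m_i^2-w_i^2)=\tfrac14\|A-B\|^2 .
\]
\end{lem}

\begin{proof}
Fix $i$, put $t=w_i$, and write
\[
2(M-tI)=(A-tI)A^{-1}(A-tI)+A^{-1/2}\big(A^{1/2}BA^{1/2}-t^2I\big)A^{-1/2}.
\]
The first term is positive semidefinite. The second is positive semidefinite on a subspace of dimension $i$, by the choice of $t$. The min--max principle therefore gives $m_i\ge t$. Finally, the sum equals $\Tr(M^2)-\Tr(AB)=\frac14\Tr\big((A-B)^2\big)$.
\end{proof}

Consider an inner iteration, so that $\delta=\delta(V)>0$. On $(0,1]$ the function $\psi'$ increases from $-\infty$ to $0$. Define $s\in(0,1)$ and $h$ by
\[
-\psi'(s)=4\delta,\qquad h=\psi''(s).
\]
In the notation of \cite{abb}, $s=\rho(2\delta)$, and $\tilde\alpha=1/h$ is the default step size.

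\begin{lem}\label{lem:descent}
Let $0<\alpha\le1/h$. Then $X_+=X+\alpha\Delta X$ and $Y_+=Y+\alpha\Delta Y$ are positive definite, and
\[
\Psi(X_+,Y_+,\mu)\le\Psi(V)-\tfrac54\,\alpha\delta^2 .
\]
\end{lem}

\begin{proof}
Put $A=V+\alpha D_X$ and $B=V+\alpha D_Y$, so that $X_+=\sqrt\mu\,DAD$ and $Y_+=\sqrt\mu\,D^{-1}BD^{-1}$. Note that $\psi''\le h$ on $[s,\infty)$.

Every eigenvalue $v$ of $V$ satisfies $\psi'(v)\ge-2\delta=\psi'(s)+2\delta$. Hence $v>s$ and $2\delta\le h(v-s)$, so $v\ge s+2\alpha\delta$. By \eqref{eq:norms} we get $A,B\succeq sI$, and thus $X_+,Y_+\succ0$. Take $M$, $m_i$, $w_i$ as in Lemma \ref{lem:amgm}. Since $A^{1/2}BA^{1/2}\succeq sA\succeq s^2I$, we have $s\le w_i\le m_i$. Since $X_+Y_+/\mu$ is similar to $AB$, we have $\Psi(X_+,Y_+,\mu)=\sum_i\psi(w_i)$.

We first compare $M$ with $V$. By \eqref{eq:dir}, $M=V-\frac\alpha2\psi'(V)$. Its eigenvalues are therefore the numbers $v-\frac\alpha2\psi'(v)$, where $v$ runs over the eigenvalues of $V$. Both lists lie in $[s,\infty)$, so Taylor's formula gives
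\[
\psi\big(v-\tfrac\alpha2\psi'(v)\big)\le\psi(v)-\tfrac\alpha2\psi'(v)^2+\tfrac18h\alpha^2\psi'(v)^2 .
\]
Summing over $v$, we obtain
\begin{equation}\label{eq:first}
\sum_i\psi(m_i)\le\Psi(V)-2\alpha\delta^2+\tfrac12h\alpha^2\delta^2 .
\end{equation}

We next compare $w_i$ with $m_i$. By Lemma \ref{lem:scalar}(c), $-\psi'(t)\le\frac12ht$ for $t\ge s$. Integration from $w_i$ to $m_i$ gives $\psi(w_i)-\psi(m_i)\le\frac h4(m_i^2-w_i^2)$. By Lemma \ref{lem:amgm} and \eqref{eq:norms},
\begin{equation}\label{eq:second}
\sum_i\psi(w_i)-\sum_i\psi(m_i)\le\tfrac1{16}h\alpha^2\|D_X-D_Y\|^2\le\tfrac14h\alpha^2\delta^2 .
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}, and use $h\alpha\le1$.
\end{proof}

It remains to bound $h$. Write $\ell(x)=1+\log(4x+1)$.

\begin{lem}\label{lem:step}
We have $h\le6+(12\delta+2)\,\ell(\delta)^2$.
\end{lem}

\begin{proof}
Let $u=1/s>1$. The equation defining $s$ reads $u^2e^{u-1}=4\delta+2/u-u^3$. The right side is at most $4\delta+1$, so $u\le\ell(\delta)$. Substituting the same equation into $h=2+3u^4+(2u+u^2)\,u^2e^{u-1}$ gives
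\[
h=6+4\delta(u^2+2u)+2u+u^4-u^5\le6+(12\delta+2)u^2 .\qedhere
\]
\end{proof}

We allow Algorithm 1 to use any step size with
\begin{equation}\label{eq:rule}
\frac1{6+(12\delta+2)\,\ell(\delta)^2}\le\alpha\le\frac1h .
\end{equation}
The upper end is the default step of \cite{abb}, and the lower end is the explicit estimate of it given there. The count below also applies to any line search that keeps the iterates positive definite and reduces $\Psi$ at least as much as one of these steps.

\subsection{Iteration bound}

Put $\ell_0=1+\log\big(2\sqrt{2\Psi_0}+1\big)$.

\begin{lem}\label{lem:inner}
Each outer iteration contains at most $33\,\ell_0^2\sqrt{\Psi_0}$ inner iterations.
\end{lem}

\begin{proof}
Let $\Psi$ and $\Psi_+$ be the values of the barrier before and after an inner iteration. By Theorem \ref{thm:update} and Lemma \ref{lem:descent}, $1\le\tau<\Psi\le\Psi_0$. By Lemma \ref{lem:scalar}(a), $\delta\ge\sqrt\Psi\ge1$.

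For $x\ge1$ we have $\ell(x)\ge1+\log5>2.6$. Hence the denominator on the left of \eqref{eq:rule} is at most $15\,\delta\,\ell(\delta)^2$. Also, $x/\ell(x)^2$ increases on $[1,\infty)$, since its logarithmic derivative is $\frac1x-\frac8{(4x+1)\ell(x)}>0$. Lemma \ref{lem:descent} now gives
\[
\Psi-\Psi_+\ge\frac{\delta}{12\,\ell(\delta)^2}\ge\frac{\sqrt\Psi}{12\,\ell(\sqrt\Psi)^2}\ge\frac{\sqrt\Psi}{12\,\ell(\sqrt{\Psi_0})^2}.
\]
We have $\ell(\sqrt{\Psi_0})\le\ell_0+\frac12\log2\le\frac76\ell_0$, because $\ell_0\ge1+\log3>3\log2$. Since $24\cdot(7/6)^2<33$,
\[
\sqrt\Psi-\sqrt{\Psi_+}\ge\frac{\Psi-\Psi_+}{2\sqrt\Psi}\ge\frac1{33\,\ell_0^2}.
\]
The quantity $\sqrt\Psi$ starts at no more than $\sqrt{\Psi_0}$ and stays nonnegative, which proves the lemma.
\end{proof}

\begin{thm}\label{thm:main}
Let $\tau\ge1$, $0<\theta<1$ and $0<\epsilon<n\mu^0$. Algorithm 1 keeps its iterates strictly feasible and stops after at most
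\[
33\Big(1+\log\big(2\sqrt{2\Psi_0}+1\big)\Big)^2\sqrt{\Psi_0}\;\Big\lceil\frac1\theta\log\frac{n\mu^0}\epsilon\Big\rceil
\]
inner iterations in total. This number is at most \eqref{eq:abb} whenever $\frac1\theta\log\frac{n\mu^0}\epsilon\ge\frac12$, and in particular whenever $\epsilon\le n\mu^0/2$.
\end{thm}

\begin{proof}
Strict feasibility follows from $\Delta Y=L(\Delta X)$ and Lemma \ref{lem:descent}. Let $r=\frac1\theta\log\frac{n\mu^0}\epsilon$ and $k=\lceil r\rceil\ge1$. Then $n\mu^0(1-\theta)^k<n\mu^0e^{-k\theta}\le\epsilon$, so there are at most $k$ outer iterations. Lemma \ref{lem:inner} gives the bound. The last assertion holds because $\lceil r\rceil\le2r$ for $r\ge\frac12$.
\end{proof}

For large updates, with $\theta\in(0,1)$ fixed and $\tau=O(n)$, we have $\Psi_0=O(n)$, and the bound is $O\big(\sqrt n(\log n)^2\log\frac{n\mu^0}\epsilon\big)$. For small updates, with $\theta=1/(2\sqrt n)$ and $\tau=O(1)$, we have $\Psi_0=O(1)$, and the bound is $O\big(\sqrt n\log\frac{n\mu^0}\epsilon\big)$.

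\begin{rem}
The rounding, which is left implicit in \cite{abb}, cannot be dropped when $\epsilon$ is close to $n\mu^0$. Take $n=1$, $L=0$, $Q=X^0=Y^0=\tau=1$ and $\theta=\frac34$. The first update of $\mu$ gives $\Psi=\psi(2)>1$, so at least one inner iteration is performed, while \eqref{eq:abb} tends to $0$ as $\epsilon\to1$.
\end{rem}

\section{Conclusion}

We have proved the iteration bound of \cite{abb}, with its explicit constant, from the min--max principle and calculus in one variable. The main step, Lemma \ref{lem:descent}, is not tied to the kernel \eqref{eq:psi}. Every eligible kernel in the sense of \cite{bai} has decreasing $\psi''$ and satisfies $-\psi'(t)\le t\psi''(t)$. Using this in place of Lemma \ref{lem:scalar}(c) doubles the right side of \eqref{eq:second} and changes nothing else in the proof of Lemma \ref{lem:descent}. The same argument therefore gives the standard decrease $\tilde\alpha\delta^2$ at the default step for every eligible kernel.

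\end{document}
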